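# A short proof of a corrected feasibility and convergence theorem for hierarchical multirate MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Farina, Zhang and Scattolini (arXiv:1705.08818) on two-layer Model Predictive Control (MPC) of stable interconnected linear systems. As printed, the theorem is false: its hypotheses overestimate the corrections that the local regulators can deliver, and we give two counterexamples. After replacing that one estimate by the exact value, we prove all five conclusions, for arbitrary local rates. As in the original, convergence to the set point requires quadratic local costs and a small-gain inequality. The proof consists of one induction, a scaling argument, and an elementary bound for stable linear recursions. It invokes no external stability theorem.

*Key words:* Hierarchical MPC, multirate control, recursive feasibility, convergence.

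## 1 Introduction and main idea

A large plant is often controlled in layers, with long-term decisions taken on a coarse model and short-term corrections left to local units. The analysis of such a structure must show that the local units can always deliver the corrections requested, and that doing so does not prevent convergence.

Picasso, Zhang and Scattolini [4] studied a structure of this kind for independent subsystems. Farina, Zhang and Scattolini treated coupled subsystems in [2], with the tube-based MPC of [3] at the upper layer. In [1] they added multirate local regulators and a condition for convergence to the set point. Theorem 1 of [1] is the subject of this paper, and we know of no proof other than theirs. That proof uses two preparatory propositions, the stability theorem of [3], lifted block matrices, the Karush–Kuhn–Tucker (KKT) system of the local problems, and the network small-gain theorem of [5] applied to two copies of the closed loop.

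The statement in [1] cannot be proved literally, because it is false (Section 5). It presumes that the $i$-th regulator can cancel every model mismatch of norm at most $\sqrt{N_i}\,\underline\sigma_i\rho_i$. Here $N_i$ is the number of input moves, $\rho_i$ bounds each move, and $\underline\sigma_i$ is the least singular value of a reachability matrix. This number is in fact an upper bound for the true radius $r_i$. We prove the theorem with $r_i$ in its place. We also show that, with the printed hypotheses, the conclusions hold on every run whose local problems remain feasible. In both cases the small-gain number is computed for the local problems actually solved, and it does not exceed what the formula of [1] gives for those problems.

The main idea is that $r_i$ governs convergence as well as feasibility. A mismatch of norm $tr_i$, with $t\le1$, can be cancelled by $t$ times an admissible input sequence. Hence the optimal correction is at most proportional to the mismatch, and there is no need to compute it. Convergence to a set and convergence to the set point then follow from one estimate, applied first with the constant bound on the corrections and then with the proportional bound.

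Several ingredients are borrowed. The invariant ball, the bounds on the coupling error, and the use of the maximal local cost for large mismatches come from [1, 2]. The shifted candidate at the upper layer is that of [3]. Scaling a feasible input is a familiar convexity device, and closing a loop by comparing upper limits is the asymptotic small-gain reasoning of Teel [6]. All of these steps are proved here.

Sections 2 and 3 recall the models and the controller. Section 4 states the theorem and compares it with [1]. The counterexamples are in Section 5, and Section 6 concludes. The proof is given in the Appendix.

**Notation.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|x\|_Q^2=x^TQx$. The closed ball of radius $\rho$ about the origin is $\mathbb B_\rho$. Minkowski sum and difference are written $\oplus$ and $\ominus$. A sequence converges to a set if its distance from the set tends to zero. Statements of [1] are quoted from the arXiv version, and we make no claim about the journal version.

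## 2 Models used at the two layers

### 2.1 Plant model

The plant consists of $M$ subsystems with states $x_i$ and inputs $u_i$. Collectively,

$$x(h+1)=Ax(h)+Bu(h),\qquad A=A^D+A^C, \tag{1}$$

where $A^D=\operatorname{diag}(A_1,\dots,A_M)$, $B=\operatorname{diag}(B_1,\dots,B_M)$, and $A^C$ contains the couplings.

**Assumption 1.** The state is measured, $A$ is Schur stable, and the target $(x_S,u_S)$ is an equilibrium of (1). □

### 2.2 Reduced model

The upper layer uses a model with matrices $(A_H,B_H)$. Its state represents $\beta x$, where $\beta=\operatorname{diag}(\beta_1,\dots,\beta_M)$.

**Assumption 2.** $A_H$ is Schur stable and $(I-A_H)^{-1}B_H=\beta(I-A)^{-1}B$. □

Both assumptions are implied by their counterparts in [1]. They make $(\beta x_S,u_S)$ an equilibrium of the reduced model, so we translate the coordinates and take $x_S=0$, $u_S=0$. The input constraint is then $u(h)\in\mathcal U$.

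## 3 The hierarchical control structure

The controller is that of [1], in lighter notation. Our $N,\Phi,v,\xi,\rho_i$ are called $N_L,F_L^{[N_L]},\delta\hat u,\delta\hat x,\rho_{\delta\hat u_i}$ there.

### 3.1 The high level regulator

This regulator chooses an input $\bar u(k)$ at time $h=kN$ and holds it for $N$ steps. Put

$$\bar x(k)=\beta x(kN),\qquad \bar A=A_H^N,\qquad \bar B=\sum_{j=0}^{N-1}A_H^jB_H,\qquad B^{[N]}=\sum_{j=0}^{N-1}A^jB.$$

The prediction error of the reduced model is

$$\bar w(k)=\bar x(k+1)-\bar A\bar x(k)-\bar B\bar u(k). \tag{2}$$

A gain $K_H$ is chosen so that

$$F_H=\bar A+\bar BK_H\qquad\text{and}\qquad \Phi=A^N+B^{[N]}K_H\beta$$

are Schur stable. With $\mathcal W$ as specified in Section 4.2, closed sets $\bar{\mathcal U}$, $\mathcal Z$, $\mathcal X_F$ are chosen so that

$$F_H\mathcal Z\oplus\mathcal W\subseteq\mathcal Z,\qquad F_H\mathcal X_F\subseteq\mathcal X_F,\qquad K_H\mathcal X_F\subseteq\bar{\mathcal U}\ominus K_H\mathcal Z. \tag{3}$$

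The stage cost is $\ell(z,\nu)=\|z\|_{Q_H}^2+\|\nu\|_{R_H}^2$, with $Q_H,R_H\succ0$. The terminal weight $P_H\succ0$ solves

$$P_H=F_H^TP_HF_H+Q_H+K_H^TR_HK_H. \tag{4}$$

At slow time $k$ the regulator solves

$$\begin{aligned}
\min_{z_0,\nu_0,\dots,\nu_{N_H-1}}\ \ &\sum_{t=0}^{N_H-1}\ell(z_t,\nu_t)+\|z_{N_H}\|_{P_H}^2\\
\text{subject to}\ \ &z_{t+1}=\bar Az_t+\bar B\nu_t,\quad \nu_t\in\bar{\mathcal U}\ominus K_H\mathcal Z,\\
&\bar x(k)-z_0\in\mathcal Z,\quad z_{N_H}\in\mathcal X_F.
\end{aligned} \tag{5}$$

The cost is coercive and the constraints are closed, so a minimizer exists whenever (5) is feasible. Write $V(k)$ for the minimum and $z(k),\nu(k)$ for the optimal $z_0,\nu_0$. The high level input is

$$\bar u(k)=\nu(k)+K_H\big(\bar x(k)-z(k)\big). \tag{6}$$

### 3.2 The low level regulators

Regulator $i$ has a period $\zeta_i$ dividing $N$, and makes $N_i=N/\zeta_i$ moves per slow step. Its moves lie in a compact convex set $\Delta\hat{\mathcal U}_i\subseteq\mathbb B_{\rho_i}$ with the origin in its interior.

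A *plan* is a sequence $\mathbf v_i=(v_i(0),\dots,v_i(N-1))$ that is constant on each of the $N_i$ consecutive blocks of length $\zeta_i$. The set $\mathcal V_i$ of plans with values in $\Delta\hat{\mathcal U}_i$ is compact and convex, and contains zero.

Within slow step $k$, let $v(j)=(v_1(j),\dots,v_M(j))$ and define

$$\begin{aligned}
\hat x(j+1)&=A\hat x(j)+B\bar u(k), &\quad \hat x(0)&=x(kN),\\
\xi(j+1)&=A^D\xi(j)+Bv(j), & \xi(0)&=0,\\
\varepsilon(j)&=x(kN+j)-\hat x(j)-\xi(j).
\end{aligned} \tag{7}$$

Thus $\hat x$ is the response to $\bar u(k)$ alone, $\xi$ is the effect of the plans when couplings are ignored, and $\varepsilon$ is the remainder. The mismatch to be cancelled is

$$d(k)=\bar A\bar x(k)+\bar B\bar u(k)-\beta\hat x(N)=\mathcal A\,x(kN)+\mathcal B\,\bar u(k), \tag{8}$$

where $\mathcal A=\bar A\beta-\beta A^N$ and $\mathcal B=\bar B-\beta B^{[N]}$. Regulator $i$ computes a solution $\mathbf v_i(k)$ of

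$$\min_{\mathbf v_i\in\mathcal V_i}J_i(\mathbf v_i)\quad\text{subject to}\quad\beta_i\xi_i(N)=d_i(k), \tag{9}$$

where $J_i$ is continuous. We call $J_i$ *quadratic* if it is a positive definite quadratic form on the space of plans. The usual choice,

$$J_i=\sum_{l=0}^{N_i-1}\|\xi_i(l\zeta_i)\|^2_{Q_i}+\|v_i(l\zeta_i)\|^2_{R_i},\qquad Q_i\succeq0,\ R_i\succ0,$$

has this property.

The input applied to the plant is

$$u(kN+j)=\bar u(k)+v(j)+K\varepsilon(j),\qquad j=0,\dots,N-1, \tag{10}$$

where $K$ is block diagonal and $F=A+BK$ is Schur stable. We write $K^i$ for the $i$-th block row of $K$. Substituting (10) in (1) and subtracting the two recursions in (7) gives

$$\varepsilon(j+1)=F\varepsilon(j)+A^C\xi(j),\qquad\varepsilon(0)=0. \tag{11}$$

Hence $\xi(N)+\varepsilon(N)=T\mathbf v(k)$ for a fixed matrix $T$, where $\mathbf v(k)$ stacks the $M$ plans. It follows that

$$x((k+1)N)=A^Nx(kN)+B^{[N]}\bar u(k)+T\mathbf v(k). \tag{12}$$

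## 4 Properties of the scheme

### 4.1 Main assumptions and remarks

Let $\kappa=\|\mathcal B\|$ and $\mathcal R=[\,B\ \ AB\ \cdots\ A^{N-1}B\,]$. Choose $\rho_u,\rho_{\bar u}$ with $\mathcal U\subseteq\mathbb B_{\rho_u}$ and $\bar{\mathcal U}\subseteq\mathbb B_{\rho_{\bar u}}$.

Let $\mathcal H_i$ be the matrix that maps the $N_i$ moves of a plan to $\beta_i\xi_i(N)$, and let $\underline\sigma_i$ be its least singular value. Problem (9) is feasible exactly when $d_i(k)$ belongs to the compact set $\mathcal D_i=\mathcal H_i(\Delta\hat{\mathcal U}_i)^{N_i}$. Define

$$r_i=\max\{r\ge0:\ \mathbb B_r\subseteq\mathcal D_i\}. \tag{13}$$

This radius is analogous to the degree of controllability of [7].

Finally, for a matrix $C$ acting on the plant state, put

$$\rho_\xi(j)=\Big[\sum_{i=1}^M\Big(\rho_i\sum_{s=0}^{j-1}\|A_i^sB_i\|\Big)^2\Big]^{1/2},\qquad
b_j(C)=\sum_{s=0}^{j-1}\|CF^sA^C\|\,\rho_\xi(j-1-s). \tag{14}$$

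Since $\rho_\xi(j)$ is nondecreasing in $j$, so is $b_j(C)$.

**Assumption 3.** For $i=1,\dots,M$:

1. $\|A^N\|<1$;
2. $\mathcal H_i$ has full row rank, so that $r_i>0$;
3. $r_i>\kappa\rho_{\bar u}$;
4. $\sqrt N\rho_u\|\mathcal R\|\,\|\mathcal A\|\le(1-\|A^N\|)(r_i-\kappa\rho_{\bar u})$;
5. $\bar{\mathcal U}\oplus\prod_{i=1}^M\big(\Delta\hat{\mathcal U}_i\oplus\mathbb B_{b_{N-1}(K^i)}\big)\subseteq\mathcal U$. □

This is Assumption 3 of [1] with $r_i$ in place of $\sqrt{N_i}\,\underline\sigma_i\rho_i$. In [1], $\rho_i$ serves as an inner radius of $\Delta\hat{\mathcal U}_i$ in the assumption and as an outer radius in the proof. The two uses agree for the choice $\Delta\hat{\mathcal U}_i=\mathbb B_{\rho_i}$ made in its Appendix 7.2. Here $\rho_i$ is always an outer radius.

For $\Delta\hat{\mathcal U}_i=\mathbb B_{\rho_i}$, Appendix 7.1 below gives a formula for $r_i$ and shows that

$$\underline\sigma_i\rho_i\le r_i\le\sqrt{N_i}\,\underline\sigma_i\rho_i. \tag{15}$$

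In this case, deleting the factor $\sqrt{N_i}$ from the conditions of [1] gives a valid sufficient test.

Items 1, 3 and 4 can still be met by slowing down the upper layer. Fix the sets and the periods $\zeta_i$, and suppose item 2 holds for some $N$. Then $r_i$ does not decrease as $N$ grows, because a plan can be preceded by zero moves, and $\|\mathcal R\|$ stays bounded. Meanwhile $A^N$, $\mathcal A$ and $\mathcal B=-\mathcal A(I-A)^{-1}B$ decay exponentially, the last identity being a consequence of Assumption 2.

### 4.2 Main result and conservativity of its constants

As in [1], the disturbance set is $\mathcal W=\mathbb B_{b_N(\beta)}$. Define

$$D=\mathcal A+\mathcal BK_H\beta,\qquad g=\sum_{h=0}^\infty\|\Phi^h\|,\qquad\rho_x=\|T\|\Big(N\sum_{i=1}^M\rho_i^2\Big)^{1/2}.$$

For quadratic costs, let $\bar J_i=\max_{\mathcal V_i}J_i$, and let $\mu_i>0$ be the minimum of $J_i$ over plans of unit norm. Set

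$$\gamma=\max_i\frac1{r_i}\sqrt{\frac{\bar J_i}{\mu_i}},\qquad\sigma(N)=g\,\gamma\,\|T\|\,\|D\|. \tag{16}$$

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that (5) is feasible at $k=0$ and that*

$$\|x(0)\|\le\lambda_i:=\frac{r_i-\kappa\rho_{\bar u}}{\|\mathcal A\|},\qquad i=1,\dots,M, \tag{17}$$

*where $\lambda_i=\infty$ if $\mathcal A=0$. Then:*

*(i) problems (5) and (9) are feasible and $\bar w(k)\in\mathcal W$ for every $k\ge0$;*

*(ii) $u(h)\in\mathcal U$ for every $h\ge0$;*

*(iii) $\bar x(k)\to\mathcal Z$;*

*(iv) $x(kN)\to\bigoplus_{h=0}^\infty\Phi^h\mathbb B_{\rho_x}$;*

*(v) if the costs $J_i$ are quadratic and $\sigma(N)<1$, then $x(kN)\to0$.*

*Moreover, (17) and items 1, 3, 4 of Assumption 3 can be omitted for any run in which the problems (9) are feasible whenever they are posed.* □

The omitted conditions include all those in which the constant of [1] has been replaced. The correction therefore discards no run on which conclusion (i) of [1] is true.

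The constants in the conclusions are also no worse. The norm $\|T\|$ is the number $\kappa_{\delta u}$ of [1], so $\rho_x$ is unchanged. The small-gain number of [1] is

$$g\,\bar\kappa\,\|T_2\|\,\|T_1\|\,\|D\|,$$

where $T_1$ maps the plans to the applied corrections $v+K\varepsilon$, and $T_2$ maps these to $\xi(N)+\varepsilon(N)$. Thus $T=T_2T_1$.

The constant $\bar\kappa$ is the larger of a KKT gain and $\sqrt{\bar J/\mu}\,/\rho_{end}$. Here $\bar J=\sum_i\bar J_i$, $\mu=\min_i\mu_i$, and $\rho_{end}$ is the radius of a ball of mismatches on which the equality-constrained minimizer is admissible. The local problems are feasible on that ball, so $\rho_{end}\le r_i$ for all $i$. Therefore $\gamma\le\bar\kappa$, and the small-gain condition of [1] implies ours.

This comparison evaluates $\bar\kappa$ on the problems (9) that the controller solves. The quadratic program displayed in [1] omits the hold constraints, which must be restored when some $\zeta_i>1$. We make no claim about the number obtained without them in that case.

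## 5 Counterexamples to the uncorrected statement

### 5.1 Description of the plant and of the design

Take $M$ uncoupled scalar subsystems $x_i(h+1)=u_i(h)$ with outputs $x_i$, and let

$$\beta=I,\quad A_H=B_H=\tfrac12I,\quad N=4,\quad\zeta_i=1,\quad N_H=1,\quad K=K_H=0,\quad\Delta\hat{\mathcal U}_i=[-\rho_i,\rho_i].$$

Assumptions 1 and 2 of [1] hold in full. We have $\mathcal W=\{0\}$, and we take the minimal tube $\mathcal Z=\{0\}$ and $\mathcal X_F=\mathbb B_{10}$. Also

$$\mathcal A=-\mathcal B=\tfrac1{16}I,\qquad\|\mathcal R\|=\underline\sigma_i=1,\qquad P_H=\tfrac{256}{255}Q_H.$$

The equality constraint in (9) is $v_i(3)=d_i(k)$. Hence $r_i=\rho_i$, whereas [1] uses $2\rho_i$. Moreover,

$$d(k)=\frac{x(4k)-\bar u(k)}{16},\qquad x(4k+4)=\frac{x(4k)+15\bar u(k)}{16}, \tag{18}$$

the second formula being valid when the problems (9) are feasible.

With $\mathcal U=\bar{\mathcal U}\oplus\prod_i\Delta\hat{\mathcal U}_i$, Assumption 3 of [1] and its bound on the initial state reduce to

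$$\max\{2\rho_u,\|x(0)\|\}\le32\rho_i-\rho_{\bar u}. \tag{19}$$

Theorem 1 requires (19) with $16$ in place of $32$.

In the scalar case with $Q_H=1$ and $R_H=c$, problem (5) minimizes $c\bar u^2+(x+15\bar u)^2/255$. Without constraints, the minimizer and the next state are

$$\bar u=-\frac{x}{17c+15},\qquad x^+=f_cx,\qquad f_c=\frac{17c}{16(17c+15)}. \tag{20}$$

### 5.2 The bound on the initial state must be changed

Let $M=1$, $\rho_1=3$, $\bar{\mathcal U}=[-1,1]$, $\rho_{\bar u}=1$, $\rho_u=4$ and $Q_H=R_H=1$. The hypotheses of [1] allow $|x(0)|\le95$, and those of Theorem 1 allow $|x(0)|\le47$.

Suppose $47<x(0)\le95$. Every $\bar u\in[-1,1]$ meets the terminal constraint, so (5) is feasible. The unconstrained minimizer $-x(0)/32$ is below $-1$, so $\bar u(0)=-1$. Then $d(0)=(x(0)+1)/16>3$, and (9) is infeasible. Conclusion (i) of [1] fails, and the radius $47$ given by (17) is exact.

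Relaxing the constraint in (9) would not help. For $x(0)=95$, the requirement $\bar w(0)\in\mathcal W$ forces $u(3)=x(4)\ge(95-15)/16=5$, which violates (ii).

### 5.3 Assumption 3 must be changed as well

Let $M=3$, $\rho_i=1$ and $\bar{\mathcal U}=[-9.5,9.5]\times[-1,1]^2$. We may take $\rho_{\bar u}=10$ and $\rho_u=11$, so (19) holds for $\|x(0)\|\le22$. Fix $0<\alpha\le\frac12$ and consider the basis

$$p_0=(0,\alpha,0),\qquad p_1=(8,0,0),\qquad p_2=(-8,0,\alpha).$$

The numbers $f_1,f_2,f_3$ in (20) are distinct. By the Vandermonde determinant, there is an invertible matrix $S$ mapping $(f_1^k,f_2^k,f_3^k)$ to $p_k$ for $k=0,1,2$. Choose

$$Q_H=S^{-T}S^{-1},\qquad R_H=S^{-T}\operatorname{diag}(1,2,3)\,S^{-1}.$$

In the coordinates $S^{-1}x$ and $S^{-1}\bar u$, the unconstrained problem splits into three instances of (20). Its minimizer therefore steers $p_0$ to $p_1$, and $p_1$ to $p_2$. By (18), the two inputs are $(128,-\alpha,0)/15$ and $(-136,0,16\alpha)/15$. Both lie in $\bar{\mathcal U}$, and $p_1,p_2\in\mathcal X_F$, so they also solve the constrained problem (5).

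Starting from $x(0)=p_0$, we obtain

$$d(0)=\tfrac1{15}(-8,\alpha,0),\qquad d(1)=\tfrac1{15}(16,0,-\alpha).$$

All problems are feasible at $k=0$, but the first local problem is infeasible at $k=1$. Since $\alpha$ can be arbitrarily small, the printed Assumption 3 cannot be rescued by an initial radius independent of the weights, even if both layers are assumed feasible at $k=0$.

## 6 Conclusions

The theorem of [1] is false as printed, and becomes true when $\sqrt{N_i}\,\underline\sigma_i\rho_i$ is replaced by the radius $r_i$. The controller needs no change. For quadratic local costs the same radius bounds the gain of the local optimizers, which allows both convergence statements for the plant to be derived from a single elementary estimate.

## 7 Appendix

### 7.1 Computation of $r_i$

This subsection proves (15) and is not needed for Theorem 1. Let $\Delta\hat{\mathcal U}_i=\mathbb B_{\rho_i}$, and let $\mathcal H_i$ have full row rank, with one block $\mathcal H_{i,l}$ for each move. The support function of the compact convex set $\mathcal D_i$ is $\eta\mapsto\rho_i\sum_l\|\mathcal H_{i,l}^T\eta\|$. Hence

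$$r_i=\rho_i\min_{\|\eta\|=1}\sum_{l=1}^{N_i}\|\mathcal H_{i,l}^T\eta\|,\qquad\text{while}\qquad\underline\sigma_i=\min_{\|\eta\|=1}\Big(\sum_{l=1}^{N_i}\|\mathcal H_{i,l}^T\eta\|^2\Big)^{1/2}.$$

Comparing the 1-norm and the 2-norm on $\mathbb R^{N_i}$ gives (15).

### 7.2 Proof of Theorem 1

We begin with two elementary facts.

**Proposition 1.** *If $r_i>0$ and $J_i$ is quadratic, every solution of (9) satisfies $\|\mathbf v_i(k)\|\le\gamma\|d_i(k)\|$.*

*Proof.* Put $t=\|d_i(k)\|/r_i$. We claim that $J_i(\mathbf v_i(k))\le t^2\bar J_i$. This is clear if $t\ge1$.

If $t<1$, then $d_i(k)\in t\,\mathbb B_{r_i}\subseteq t\,\mathcal D_i$. So there is $\tilde{\mathbf v}\in\mathcal V_i$ such that $t\tilde{\mathbf v}$ meets the equality constraint in (9). By convexity $t\tilde{\mathbf v}\in\mathcal V_i$, and its cost is at most $t^2\bar J_i$. This proves the claim.

Thus $\mu_i\|\mathbf v_i(k)\|^2\le t^2\bar J_i$, and the result follows from (16). □

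**Proposition 2.** *Let $\Phi$ be Schur stable and $q(k+1)=\Phi q(k)+w(k)$, with $\limsup\|w(k)\|\le\rho<\infty$. Then $q(k)\to\bigoplus_{h=0}^\infty\Phi^h\mathbb B_\rho$. In particular, $\limsup\|q(k)\|\le g\rho$.*

*Proof.* Write $w=w'+w''$, where $w'(k)$ is the point of $\mathbb B_\rho$ nearest to $w(k)$. Then $w''(k)\to0$, and

$$q(k)=\sum_{h=0}^{k-1}\Phi^hw'(k-1-h)+\Big[\Phi^kq(0)+\sum_{h=0}^{k-1}\Phi^hw''(k-1-h)\Big].$$

The first sum belongs to the stated set, which is contained in $\mathbb B_{g\rho}$. The bracket tends to zero by dominated convergence, since $g<\infty$. □

*Proof of Theorem 1.*

**(i) and (ii).** Put

$$\lambda=\max\Big\{\|x(0)\|,\ \frac{\sqrt N\rho_u\|\mathcal R\|}{1-\|A^N\|}\Big\}.$$

Items 3 and 4 of Assumption 3, together with (17), give $\|\mathcal A\|\lambda+\kappa\rho_{\bar u}\le r_i$ for all $i$.

We show by induction that (5) is feasible at $k$ and that $\|x(kN)\|\le\lambda$. The other assertions are obtained along the way. Both properties hold at $k=0$, so assume them at $k$. Then $e=\bar x(k)-z(k)$ lies in $\mathcal Z$, and hence $\bar u(k)=\nu(k)+K_He\in\bar{\mathcal U}$.

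*Step 1: the local problems.* By (8), $\|d_i(k)\|\le\|\mathcal A\|\lambda+\kappa\rho_{\bar u}\le r_i$. By (13), the problems (9) are feasible.

*Step 2: the input and the prediction error.* From (7), $\|\xi(j)\|\le\rho_\xi(j)$. From (11), $\varepsilon(j)=\sum_{s=0}^{j-1}F^sA^C\xi(j-1-s)$. Therefore $\|C\varepsilon(j)\|\le b_j(C)$ for every $C$.

Taking $C=K^i$ gives $\|K^i\varepsilon(j)\|\le b_{N-1}(K^i)$ for $j<N$. By (10) and item 5 of Assumption 3, $u(kN+j)\in\mathcal U$ for these $j$.

Next, (2), (7), (8) and the equality constraint in (9) give

$$\bar w(k)=\beta\xi(N)+\beta\varepsilon(N)-d(k)=\beta\varepsilon(N).$$

Taking $C=\beta$ shows that $\bar w(k)\in\mathcal W$.

*Step 3: the high level problem.* Let $(z_t,\nu_t)$ be optimal at $k$. By (2), (6) and (3),

$$\bar x(k+1)-z_1=F_He+\bar w(k)\in\mathcal Z.$$

By (3), the initial state $z_1$ with inputs $\nu_1,\dots,\nu_{N_H-1},K_Hz_{N_H}$ is therefore feasible at $k+1$. By (4), its cost is $V(k)-\ell(z(k),\nu(k))$. Hence

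$$0\le V(k+1)\le V(k)-\ell(z(k),\nu(k)). \tag{21}$$

*Step 4: the state.* By Step 2, each of the $N$ applied inputs has norm at most $\rho_u$. Thus

$$\|x((k+1)N)\|\le\|A^N\|\lambda+\sqrt N\rho_u\|\mathcal R\|\le\lambda,$$

which completes the induction.

**(iii).** Summing (21) shows that $\sum_k\ell(z(k),\nu(k))\le V(0)$, so $z(k)\to0$ and $\nu(k)\to0$. Since $\bar x(k)-z(k)\in\mathcal Z$, it follows that $\bar x(k)\to\mathcal Z$.

**(iv).** By (6), $\bar u(k)=K_H\beta x(kN)+o(1)$. Equations (12) and (8) become

$$x((k+1)N)=\Phi x(kN)+T\mathbf v(k)+o(1),\qquad d(k)=Dx(kN)+o(1). \tag{22}$$

Since $\|\mathbf v(k)\|^2\le N\sum_i\rho_i^2$, Proposition 2 applies with $\rho=\rho_x$. This proves (iv), and shows that $L=\limsup\|x(kN)\|$ is finite.

**(v).** Squaring the bound of Proposition 1 and summing over $i$ gives $\|\mathbf v(k)\|\le\gamma\|d(k)\|$. By (22), Proposition 2 now applies with $\rho=\gamma\|T\|\,\|D\|\,L$. It yields $L\le\sigma(N)L$, so $L=0$ when $\sigma(N)<1$.

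Finally, (17) and items 1, 3, 4 of Assumption 3 served only for Steps 1 and 4. If the problems (9) are known to be feasible, these two steps and the bound $\|x(kN)\|\le\lambda$ can be deleted without affecting the rest. This proves the last assertion. □
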